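# Maximum Likelihood in Overfitted Gaussian Mixtures: A Superpolynomial Barrier for Bayesian Optimization and EM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many likelihood evaluations are needed to approximate the maximum likelihood estimator (MLE) in a basic mixture problem. The model has a fixed number $k\ge2$ of Gaussian components in $\mathbb R^d$, with identity covariances, free weights and means in a ball of fixed radius. The sample is standard Gaussian, so the model is well specified but overfitted. Fix a small $\varepsilon$ and let $d\to\infty$, with a sample size between a large enough power of $d$ and $\exp(d^{o(1)})$. Coming within $\varepsilon d$ of the maximal log-likelihood then takes $d^{\alpha}$ finite-precision evaluations, where $\alpha\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. The lower bound uses no complexity assumption. It covers Bayesian Optimization (BO) with any kernel and acquisition function, EM with restarts, and multi-pass streaming algorithms. The upper bound, which counts evaluations rather than time, is attained by Thompson sampling. Both bounds come from identifying the likelihood with a spherical spin glass. This also gives the first-order value of the likelihood ratio statistic, and exponentially many nearly optimal local maxima.

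## 1 Introduction

Mixture models are usually fitted by maximum likelihood, using the Expectation–Maximization (EM) algorithm. Since EM is a local method, it is natural to replace it with a global one. Anonymous (n.d.) proposes BO for this purpose, and argues that its output converges to the MLE as the number of likelihood evaluations tends to infinity.

Exhaustive search has the same property, so the value of such a guarantee depends on its rate. The question is whether some algorithm approaches the MLE after a number of evaluations that is polynomial in the dimension, at least when the data come from the model. Existing hardness results do not settle this. They concern worst-case data, particular local methods, or a growing number of components.

We show that the answer is no, already for two spherical Gaussian components. The hard data set is a sample from a single Gaussian. This is the null hypothesis of the likelihood ratio test for the presence of clusters. With means restricted to a ball of radius $R$, an integer $p\ge2$ and a sample size $n\ge d^{Cp}$, we prove the following as $d\to\infty$.

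- With $d^\alpha$ finite-precision evaluations, $\alpha<p$, every algorithm misses the maximal log-likelihood by at least $c\,d\,R^{2p}/p!$.
- With $O(d^p)$ evaluations, a BO algorithm misses it by at most $C\,d\,R^{2p}/p!$.

The constants do not depend on $p$. The lower bound allows unlimited computation and adaptivity, and it allows questions about the data that are far more general than likelihood evaluations.

Our starting point is the premise of BO, which treats the likelihood as a Gaussian process. Here the premise is asymptotically correct: after the weights are optimized, the likelihood is governed by a Gaussian process on the sphere. We show that this process has exponentially many isolated peaks of almost equal height. Ranking them requires sample moments of high order, and an algorithm with a small budget learns these moments at only a negligible number of peaks.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the results, and Section 4 concludes. The proofs are in Appendix A.

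**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\phi$ for the standard Gaussian density. The *overlap* of $u,u'\in\mathbb S$ is $\langle u,u'\rangle$. The positive constants $c,C$ depend only on $(k,R)$ and may change from line to line. An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$. We set
$$\varepsilon_p=R^{2p}/p!.$$

## 2 Background

### 2.1 Finite Mixture Models

**Computation.** Computing the MLE of a spherical Gaussian mixture is NP-hard on worst-case data (Tosh & Dasgupta, 2018), and special data sets have arbitrarily many critical points (Améndola et al., 2015). For data from the model, Jin et al. (2016) construct bad local maxima with three components and deduce that randomly initialized EM can fail. Their obstruction does not apply to global methods. The lower bounds of Diakonikolas et al. (2017) and Bruna et al. (2021) apply more widely, but they become superpolynomial only for a growing number of non-spherical components. For two components with known equal weights, the picture is favourable (Mei et al., 2018; Wu & Zhou, 2021).

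**Likelihood ratios.** In fixed dimension, the likelihood ratio statistic of an overfitted mixture converges to the squared supremum of a Gaussian score process (Hartigan, 1985; Liu & Shao, 2003). Our Lemma 8 is a high-dimensional version of this expansion. Ghosh et al. (2026) bring ideas from statistical mechanics to the nonparametric MLE, which is a convex problem.

### 2.2 Gaussian Processes on the Sphere

**(a) Spin glasses.** Let $g_j$ be independent standard Gaussian vectors in the spaces of symmetric $j$-tensors over $\mathbb R^d$. A spherical spin glass is a process $H(u)=\sum_{j\ge2}\gamma_j\langle g_j,u^{\otimes j}\rangle$ on $\mathbb S$. Its kernel is $\xi(\langle u,u'\rangle)$, where $\xi(q)=\sum_j\gamma_j^2q^j$. If $\sum_j2^j\gamma_j^2<\infty$, then Chen & Sen (2017, Theorem 1) prove that
$$\lim_{d\to\infty}\frac{\mathbb E\max H}{\sqrt d}=\min_\varphi\frac12\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big),\tag{1}$$
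where $\varphi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.

**(b) Landscape.** Our Lemmas 5 and 6 adapt the one- and two-replica bounds of Guerra (2003) and Talagrand (2006); see also Auffinger & Chen (2018). Lemma 7 follows the link between superconcentration, chaos and multiple peaks described by Chatterjee (2014). Exponentially many nearly orthogonal near-maximizers were constructed by Huang & Sellke (2023). We give direct proofs of the versions we need.

**(c) Lower bounds.** A gap in the possible overlaps of near-maximizers is known to defeat *stable* algorithms (Gamarnik et al., 2020; Huang & Sellke, 2025). BO maximizes its acquisition function globally and need not be stable. We instead limit communication, as Braverman et al. (2016) and Dudeja & Hsu (2024) do for estimating a planted signal. Our problem has no planted signal. The fact that few queries reveal little about a Gaussian tensor is also used by Zhou & Suzuki (2026) in lower bounds for sampling.

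## 3 The Cost of Computing the MLE

### 3.1 Problem Formulation

Fix $k\ge2$ and $R>0$. The search space $\tilde\Theta$ consists of all $\theta=(\pi,\mu_1,\dots,\mu_k)$, where $\pi$ is a probability vector and $|\mu_a|\le R$. Let $X_1,\dots,X_n$ be i.i.d. with density $\phi$. Up to an additive constant, the log-likelihood is
$$L(\theta)=\sum_{i=1}^n\log\big(1+f_\theta(X_i)\big),\qquad 1+f_\theta(x)=\sum_{a=1}^k\pi_a\frac{\phi(x-\mu_a)}{\phi(x)}.$$
The *regret* of $\theta$ is $\max_{\tilde\Theta}L-L(\theta)$. Throughout, $d\to\infty$ and $\log n=d^{o(1)}$. For simplicity, $n=N^2$ is a perfect square.

**Budget.** Split the sample into $N$ consecutive blocks of $N$ observations. At each step, an algorithm selects a block and asks an arbitrary measurable yes/no question about its content. Both choices may depend on a random seed and on all earlier answers. The algorithm finally returns a point of $\tilde\Theta$. It has *budget* $B$ if it asks at most $B$ questions about each block.

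Suppose that sums over observations are computed in fixed-point arithmetic with $d^{o(1)}$ bits. Each block can then report its partial sum, which gives the following budgets.

- Any algorithm based on $T$ likelihood evaluations, such as BO, has budget $Td^{o(1)}$.
- A total of $T$ steps of EM or gradient ascent, over any number of restarts, has budget $Td^{1+o(1)}$.
- A streaming algorithm with $T$ passes and $S$ bits of memory has budget $TS$.

**The limiting process.** For $0\le r\le R$ and $j\ge2$, put
$$\gamma_j(r)=\frac{r^j}{\sqrt{j!\,(e^{r^2}-1-r^2)}},\qquad H_r(u)=\sum_{j\ge2}\gamma_j(r)\langle g_j,u^{\otimes j}\rangle,$$
extended by continuity to $r=0$. We abbreviate $H=H_R$ and $\gamma_j=\gamma_j(R)$. The kernel of $H$ is given by
$$\xi(q)=\frac{e^{R^2q}-1-R^2q}{e^{R^2}-1-R^2}.$$
Define $y\in(0,1)$, $m>0$, $E$ and $L^*$ by
$$m^2=-\log(1-y)-y,\quad m^2\xi'(1)=\frac{y^2}{1-y},\quad E=m+\frac ym,\quad L^*=\frac{1+(k-1)E^2}{2}\,d.\tag{2}$$
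There is a unique solution, because $\xi'(1)>2$ and the ratio $\sum_{j\ge2}y^j\big/\sum_{j\ge2}(y^j/j)$ increases from $2$ to $\infty$. For $R=1,3,5$ one finds $E^2\approx2.34,\ 4.42,\ 5.76$.

### 3.2 Algorithm and Practical Considerations

Let $h_j$ be the orthonormal Hermite polynomials. The empirical Hermite moments are the symmetric tensors $\hat g_j$ defined by
$$\langle\hat g_j,u^{\otimes j}\rangle=n^{-1/2}\sum_{i=1}^nh_j(\langle u,X_i\rangle),\qquad u\in\mathbb S.$$
For $v\in\mathbb R^d$ and $u_1,\dots,u_{k-1}\in\mathbb S$, define a parameter $\theta[v,u]$ as follows. For $a<k$, set
$$\mu_a=Ru_a,\qquad\pi_a=E\sqrt{d/n}\,\big(e^{R^2}-1-R^2\big)^{-1/2}.$$
The last component is determined by $\sum_a\pi_a=1$ and $\sum_a\pi_a\mu_a=v/\sqrt n$.

**Algorithm 1: Thompson sampling of order $p$.**

1. For each $\nu\in\mathbb Z_+^d$ with $\sum_i\nu_i\le p$, evaluate $L$ to accuracy $n^{-2p-4}$ at the mixture with weight $n^{-p-2}$ on the mean $\nu/n$ and the remaining weight on $0$.
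2. Estimate $\hat g_1,\dots,\hat g_p$ by forward differences (Appendix A.3). Add independent Gaussian noise of covariance $d^{-2}I$, and call the results $\tilde g_1,\dots,\tilde g_p$.
3. For each $a<k$, draw fresh standard Gaussian tensors $g_j^{(a)}$, $j>p$, and let $u_a\in\mathbb S$ maximize
$$\sum_{2\le j\le p}\gamma_j\langle\tilde g_j,u^{\otimes j}\rangle+\sum_{j>p}\gamma_j\langle g_j^{(a)},u^{\otimes j}\rangle.$$
4. Return $\theta[\tilde g_1,u]$ if it belongs to $\tilde\Theta$, and any point of $\tilde\Theta$ otherwise.

**Cost.** The algorithm makes one batch of $\binom{d+p}{p}$ evaluations, each with $O(\log n)$ bits. Its budget is therefore $d^{p+o(1)}$. Step 3 is the rule of Thompson (1933) for the prior with kernel $\xi$. As is usual in the theory of BO, we do not count the cost of maximizing the surrogate, and we do not claim that this step takes polynomial time.

### 3.3 Theoretical Guarantees

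All statements refer to the setting of Section 3.1. The first is our main result.

**Theorem 1.** *Fix an integer $p\ge2$ and $\alpha<p$, and let $n\ge d^{Cp}$. Every algorithm with budget $d^\alpha$ has regret at least $c\,\varepsilon_pd$ w.h.p.*

**Theorem 2.** *Fix an integer $p\ge2$ and let $n\ge d^{Cp}$. Algorithm 1 has regret at most $C\varepsilon_pd$ w.h.p.*

In particular, if $\log n/\log d\to\infty$, no budget polynomial in $d$ achieves regret $o(d)$. If $n\approx d^\beta$ with $\beta$ large and fixed, then $n^{c}$ likelihood evaluations or EM steps still leave a regret of order $d$.

Let $\alpha^*(\varepsilon)$ be the infimum of the $\alpha$ for which some algorithm with budget $d^\alpha$ has regret at most $\varepsilon d$ w.h.p. Let $p(\varepsilon)$ be the least $p\ge2$ with $\varepsilon_p\le\varepsilon$. Since $\varepsilon_{p+1}/\varepsilon_p\to0$, the two theorems determine $\alpha^*$ up to an additive constant.

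**Corollary 3.** *For every sufficiently small fixed $\varepsilon$ and for $n\ge d^{Cp(\varepsilon)}$, we have $p(\varepsilon)-2\le\alpha^*(\varepsilon)\le p(\varepsilon)+1$. Hence*
$$\alpha^*(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
*The same bounds hold for algorithms restricted to finite-precision likelihood evaluations.*

The next result describes the likelihood itself.

**Theorem 4.** *For every $\varepsilon>0$ there are $\beta,c_\varepsilon>0$ such that the following hold w.h.p. when $n\ge d^\beta$.*

1. *$|\max L-L^*|\le\varepsilon d$.*
2. *$L$ has at least $e^{c_\varepsilon d}$ local maximizers on $\tilde\Theta$ with regret at most $\varepsilon d$, no two of which differ only by a relabelling.*

When $\log n/\log d\to\infty$, the likelihood ratio statistic $2\max L$, divided by $d$, therefore converges in probability to $1+(k-1)E^2$. By Theorem 1, the statistic computed with any polynomial budget stays below this limit by a constant.

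**Other true distributions.** All these results remain true for data drawn from any $\theta^*\in\tilde\Theta$ with $n\int f_{\theta^*}^2\phi=O(1)$. Indeed, the likelihood ratio of such a sample has bounded second moment, so events of vanishing probability keep vanishing probability. This class contains mixtures with exactly $k$ distinct, although very close, components of equal weight.

## 4 Conclusion

For an overfitted spherical Gaussian mixture, we found the number of evaluations needed to approach the MLE, up to an additive constant in the exponent. A suitable form of BO attains this exponent, and no choice of kernel, acquisition function or restart rule improves on it.

The results are asymptotic, and they have three further limits. They restrict access to the data, so they give no running-time bound for an algorithm that may examine the whole sample freely. They concern the value of the likelihood, which matters for testing and model selection; estimating the density of these data is easy. Finally, they do not cover well-separated true components, unknown covariances or Student's t components. Finding the corresponding exponent for heavy-tailed components is a natural next question.

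## References

C. Améndola, M. Drton and B. Sturmfels. Maximum likelihood estimates for Gaussian mixtures are transcendental. arXiv:1508.06958, 2015.

Anonymous. Estimation and clustering in finite mixture models: Bayesian optimization as an alternative to EM. Manuscript under review, n.d.

A. Auffinger and W.-K. Chen. On the energy landscape of spherical spin glasses. *Advances in Mathematics*, 2018.

T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 2020.

M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

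W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Communications in Mathematical Physics*, 2017.

I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

D. Gamarnik, A. Jagannath and A. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.

S. Ghosh, A. Guntuboyina, S. Mukherjee and H.-S. Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, 2026.

F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 2003.

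J. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, 1985.

B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Communications on Pure and Applied Mathematics*, 2025.

C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 2003.

S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

M. Talagrand. Free energy of the spherical mean field model. *Probability Theory and Related Fields*, 2006.

W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

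C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research*, 2018.

Y. Wu and H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 2021.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Proofs

The theorems are proved in A.2–A.4. They rely on lemmas about the process $H$ (A.5), the likelihood (A.6) and algorithms with a budget (A.7). None of these lemmas uses the theorems.

### A.1 Setup

Put $\lambda=m\sqrt d$. We have $\gamma_j(r)=\omega(r)r^{j-2}/\sqrt{j!}$, where $\omega$ is smooth and positive on $[0,R]$. Since $j\varepsilon_j=R^2\varepsilon_{j-1}$ and $\varepsilon_{i+j}\le\varepsilon_i\varepsilon_j$, it follows that
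$$\gamma_p^2\asymp\varepsilon_p,\qquad\sup_{r\le R}\sum_{j>p}\sqrt j\,\gamma_j(r)\le C\sqrt{\varepsilon_p},\qquad\varepsilon_{3p}\le\varepsilon_p^3.\tag{3}$$

On $[-1,1]$ we have $1-q^j\le j(1-q)$. The Sudakov–Fernique inequality and Gaussian concentration therefore give, with probability $1-O(e^{-d/2})$,
$$\max_{u\in\mathbb S}|\langle g_j,u^{\otimes j}\rangle|\le2\sqrt{jd}\quad\text{for all }j\ge1.\tag{4}$$
On this event, $(r,u)\mapsto H_r(u)$ is bounded by $C\sqrt d$ and is $C\sqrt d$-Lipschitz. For the variable $u$, this uses Bernstein's inequality for trigonometric polynomials on great circles.

**Coupling.** Fix $P\ge2$ and assume $n\ge d^{100P}$. Let $\Phi(X)\in\mathbb R^D$, with $D\le(d+1)^P$, collect the Hermite tensors of $X$ of degrees $1$ to $P$. Thus $(\hat g_j)_{j\le P}=n^{-1/2}\sum_i\Phi(X_i)$. The vector $\Phi(X)$ is centered with identity covariance, and $\mathbb E|\Phi|^4\le9^PD^2$ by hypercontractivity.

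For such a vector, Bonis (2020, Theorem 1) shows that the normalized sum of $N$ independent copies is within Wasserstein-2 distance $14D^{1/4}(\mathbb E|\Phi|^4/N)^{1/2}$ of a standard Gaussian. Couple each block in this way, independently, to a standard Gaussian $G^i=(G^i_1,\dots,G^i_P)$. We may realize block $i$ as a measurable function of $G^i$ and an independent uniform variable $U_i$.

Set $g_j=N^{-1/2}\sum_iG^i_j$ for $j\le P$, and draw $g_j$ independently for $j>P$. The coupling errors of the blocks are independent and centered, so w.h.p.
$$|\hat g_j-g_j|\le d^{-5}\qquad(j\le P).\tag{5}$$

### A.2 Proof of Theorem 1

*Proof.* It suffices to treat $\alpha>0$ and $p\ge p_0(k,R)$. Smaller values of $p$ follow from the case $p_0$ after changing the constants. Use the coupling with $P=3p$.

By Sudakov's minoration, there is an absolute $c_0\in(0,1/2]$ such that any $J$ unit vectors $e_i$ at mutual distance at least $1$ satisfy $\mathbb E\max_i\langle G,e_i\rangle\ge c_0\sqrt{2\log J}$ for a standard Gaussian $G$. Set
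$$\delta=(c_0/7)^2,\qquad\eta=\delta/(128p).$$
Write $H(u)=H^\circ(u)+\gamma_p\langle g_p,u^{\otimes p}\rangle$. Let $\mathcal G$ be generated by the algorithm's seed and all the independent variables of the coupling except $G_p^1,\dots,G_p^N$. Then $H^\circ$ is $\mathcal G$-measurable. Given $\mathcal G$, block $i$ is a function of $G_p^i$ alone.

*Step 1: the candidate peaks.* Let
$$\mathcal A=\{u:H^\circ(u)>(E-3\gamma_p\sqrt p)\sqrt d\}.$$
On the event (4), we have $H\ge(E-5\gamma_p\sqrt p)\sqrt d$ on $\mathcal A$, and $H\le(E-\gamma_p\sqrt p)\sqrt d$ off $\mathcal A$. The coefficient $\gamma_p$ decays faster than every power of $p$. For $p\ge p_0$, Lemmas 5 and 6 therefore show that w.h.p. $\mathcal A$ is nonempty and contains no pair with overlap in $[\eta,1-\eta]$.

On this $\mathcal G$-measurable event, choose greedily from a fixed countable dense subset of $\mathbb S$ a maximal set $W\subset\mathcal A$ with pairwise overlaps below $\eta$. Off the event, let $W$ be a fixed singleton. Then $W$ is $\mathcal G$-measurable and $|W|\le3^d$. W.h.p., the caps $\{u:\langle u,w\rangle\ge1-\eta\}$, $w\in W$, cover $\mathcal A$.

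Let $Y_w$ be the maximum of $H$ on the cap around $w$, and let $\bar Y_w=\mathbb E[Y_w\mid\mathcal G]$. Define $\zeta_w$ by
$$Y_w=\bar Y_w+\gamma_p\big(\langle g_p,w^{\otimes p}\rangle+\zeta_w\big).\tag{6}$$
On the cap, $|u^{\otimes p}-w^{\otimes p}|^2\le2p\eta\le\delta$. Given $\mathcal G$, the variable $\zeta_w$ is thus a centered $\sqrt\delta$-Lipschitz function of $g_p$, and $\mathbb E[e^{s\zeta_w}\mid\mathcal G]\le e^{\delta s^2/2}$.

Order $W=\{w_1,w_2,\dots\}$ by decreasing $\bar Y_w$, and put
$$Y^*=\max_j\Big(\bar Y_{w_j}+5\gamma_p\sqrt{\delta\log j}\Big).$$

*Step 2: the algorithm does not exceed $Y^*$.* Let $\hat u$ be the direction of the longest mean returned by the algorithm, and let $\hat w$ be a nearest point of $W$. Apply Lemma 11 given $\mathcal G$. It provides variables $A_w$ such that $\langle g_p,\hat w^{\otimes p}\rangle\le A_{\hat w}+o(\sqrt d)$ w.h.p.

By the Cauchy–Schwarz inequality, $\mathbb E[e^{s(A_w+\zeta_w)}\mid\mathcal G]\le e^{3\delta s^2}$ for $|s|\le d/2$. Since $\log|W|=O(d)$, Chernoff's bound applies and gives
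$$\mathbb P\Big(A_{w_j}+\zeta_{w_j}>5\sqrt{\delta\log j}+d^{1/4}\ \Big|\ \mathcal G\Big)\le j^{-2}e^{-\sqrt d/(12\delta)}.$$
Summing over $j$ and using (6), we obtain $Y_{\hat w}\le Y^*+o(\sqrt d)$ w.h.p.

*Step 3: $Y^*$ is below the maximum.* Let $j$ attain the maximum defining $Y^*$. Write $g_p=(G'+G'')/\sqrt2$, where $G'$ and $G''$ are independent standard Gaussians, independent of $\mathcal G$. Let $\tilde w$ maximize $\langle G',w^{\otimes p}\rangle$ over $w_1,\dots,w_j$.

If $J$ points of $W$ have overlap at most $-1/2$ with a given unit vector, the squared norm of their sum lies between $J^2/4$ and $J+J^2\eta$. Hence $J\le8$. It follows that at least $j/9$ of the points $w_1,\dots,w_j$ have pairwise overlaps in $[-1/2,1/2]$, and their tensor powers are at mutual distance at least $1$. Therefore
$$\mathbb E[\langle g_p,\tilde w^{\otimes p}\rangle\mid\mathcal G]\ge c_0\sqrt{\log j}-1.$$
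The sub-Gaussian maximal inequality gives $\mathbb E[\zeta_{\tilde w}\mid\mathcal G]\ge-\sqrt{2\delta\log j}$. By (6) and $c_0=7\sqrt\delta$, we get $\mathbb E[Y_{\tilde w}\mid\mathcal G]\ge Y^*-1$.

Now replace $G''$ by $G''+h\tilde w^{\otimes p}$, with $h=\lambda\gamma_p/4$. This raises $H$ by at least $h\gamma_p/2$ on the cap around $\tilde w$. Lemma 5(i) and the conditional Jensen inequality yield
$$\mathbb E\exp\Big(\frac\lambda2\Big(Y^*-1+\frac{h\gamma_p}2\Big)\Big)\le\exp\Big(\frac{\lambda E\sqrt d}2+\frac{h^2}2\Big).$$
By Markov's inequality, $Y^*\le(E-m\gamma_p^2/16)\sqrt d+2$ w.h.p.

*Step 4: conclusion.* Whether or not $\hat u\in\mathcal A$, Steps 1–3 give $H(\hat u)\le(E-c\varepsilon_p)\sqrt d$ w.h.p. Apply Lemma 9(iii) with $\varepsilon=c_1\varepsilon_p$, where $c_1=c_1(k,R)$ is small. This is allowed for $p\ge p_0$, because $\sqrt{\varepsilon_P}\le\varepsilon_p^{3/2}$. It shows that the output has log-likelihood below $L^*-c_1\varepsilon_pd$. By Lemma 9(ii), $\max L\ge L^*-C\varepsilon_p^{3/2}d$. For $p\ge p_0$, the regret is therefore at least $c_1\varepsilon_pd/2$. ∎

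### A.3 Proof of Theorem 2

*Proof.* Use the coupling with $P=3p$. The function
$$F(\mu)=\sum_i\big(e^{\langle\mu,X_i\rangle-|\mu|^2/2}-1\big)$$
satisfies $\nabla^jF(0)=\sqrt{n\,j!}\,\hat g_j$. W.h.p. $\max_i|X_i|\le2\sqrt d$. In that case, for $|\mu|\le p/n$, each term of $F$ is at most $1$ in absolute value, and the partial derivatives of $F$ of order at most $p+1$ are $O(nd^{(p+1)/2})$.

Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the evaluations multiplied by $n^{p+2}$ give $F(\nu/n)$ with error $O(n^{-p-1})$. Forward differences with step $1/n$ then give every partial derivative of order at most $p$ at $0$, with error $O(d^{(p+1)/2})$. By (5), the resulting estimates are within $2d^{-5}$ of $g_1,\dots,g_p$.

The added noise has covariance $d^{-2}I$. At a cost of $o(1)$ in total variation, we may therefore assume that $\tilde g_j=g_j+Z_j/d$, with independent standard Gaussians $Z_j$. Lemma 7, with $\eta=\varepsilon_p$, and Lemma 9(i) show that the output has log-likelihood at least $L^*-C\varepsilon_pd$. Lemma 9(ii) completes the proof. ∎

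### A.4 Proof of Theorem 4

*Proof.* Part 1 is Lemma 9(ii) with $P$ large. For part 2, we may take $\varepsilon$ so small that Lemma 9(iii) applies. By Lemma 6, we may also assume that no two directions with $H\ge(E-C\varepsilon)\sqrt d$ have overlap in $[0.1,0.9]$.

Apply Lemma 7 with $p$ large and $\eta\le0.1$ small. A union bound gives exponentially many nearly maximal directions, with pairwise overlaps in $[-\eta,\eta]$. Group them into disjoint $(k-1)$-tuples $u$. For $P$ large, Lemma 9(i) places every $\theta[g_1,u]$ in the relatively open set $\mathcal S=\{L>L^*-\varepsilon d/2\}$. By Lemma 9(ii), all points of $\mathcal S$ have regret at most $\varepsilon d$.

On a connected component of $\mathcal S$, Lemma 9(iii) shows that the labels of the $k-1$ long means are constant. Their directions vary continuously and cannot cross the overlap gap. Each direction therefore keeps overlap above $0.9$ with its initial value. So different tuples lie in different components, even after relabelling. The maximum of $L$ on the closure of a component is attained inside that component, and is a local maximum. ∎

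### A.5 Additional Lemmas: the Gaussian Process

**Lemma 5.**

*(i) Suppose that $H=H'+\langle G,\psi(\cdot)\rangle$, where $\psi$ is deterministic and $G$ is a standard Gaussian vector. Let $e$ be a random unit vector such that $G$ is independent of $(H',e)$. For every $h\in\mathbb R$,*
$$\mathbb E\exp\Big(\frac\lambda2\max_u\big[H(u)+h\langle e,\psi(u)\rangle\big]\Big)\le\exp\Big(\frac{\lambda E\sqrt d}2+\frac{h^2}2\Big).$$

*(ii) $\mathbb E\max H/\sqrt d\to E$.*

*(iii) W.h.p., $\max H_r\le(E-c(R-r)+o(1))\sqrt d$ for all $r\in[0,R]$.*

*Proof.* The kernel $\xi_r$ of $H_r$ is convex on $[-1,1]$. With $\kappa=\kappa(r)=\xi_r'(1)$, we thus have $\xi_r(q)+\kappa-1\ge\kappa q$, with equality at $q=1$. By Slepian's inequality, $\max H_r+\sqrt{\kappa-1}\,\zeta$ is stochastically smaller than $\sqrt\kappa|Z|$. Here $\zeta\in\mathbb R$ and $Z\in\mathbb R^d$ are independent standard Gaussians.

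We use the inequality
$$|x|\le\frac{b\sqrt d}2+\frac{|x|^2}{2b\sqrt d}\tag{7}$$
with $b=y/m+m\kappa$. Computing the Gaussian integrals gives
$$\frac1\lambda\log\mathbb Ee^{\lambda\max H_r}\le\frac{\sqrt d}2\Big[\frac ym+m+\frac1m\log\Big(1+\frac{m^2\kappa(r)}y\Big)\Big].\tag{8}$$
By (2), the right side equals $E\sqrt d$ when $r=R$.

(i) By a change of measure, the left side equals $\mathbb E[e^{\lambda\max H/2}e^{h\langle G,e\rangle-h^2/2}]$. Apply the Cauchy–Schwarz inequality and (8).

(iii) The function $\kappa(r)=\sum_jj\gamma_j(r)^2$ is the mean of a nondegenerate exponential family with parameter $\log r^2$. It has positive derivative on $(0,R]$, so $\kappa(r)\le\kappa(R)-c(R-r)$. Now combine (8) with Markov's inequality and the Lipschitz bound following (4).

(ii) The upper bound follows from (8). For the lower bound, define
$$\Psi(q)=m^2\xi(q)+yq+\log(1-yq),\qquad\varrho(q)=m^2(1-yq)-\frac{y^2q}{\xi'(q)}.$$
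Then $\Psi'=\xi'\varrho/(1-yq)$, and (2) gives $\Psi(0)=\Psi(1)=\varrho(1)=0$. The function $x/(e^x-1)$ is strictly convex, so $\varrho$ is strictly concave. It takes both signs on $(0,1)$, because $\int_0^1\Psi'=0$. Hence there is $q_*\in(0,1)$ such that
$$\varrho<0\text{ on }[0,q_*),\qquad\varrho>0\text{ on }(q_*,1),\qquad\varrho'(1)<0.\tag{9}$$

Let $\varphi_0(q)=m(1-yq)/y$. Then $\int_0^11/\varphi_0=E$ and $\Psi''=m^2(\xi''-\varphi_0^{-2})$. For any admissible $\varphi$, the inequality $1/\varphi\ge2/\varphi_0-\varphi/\varphi_0^2$ shows that the functional in (1) is at least
$$E+\frac1{2m^2}\int_0^1\varphi\Psi''=E+\frac1{2m^2}\int_0^1\big(\varphi'(q_*)-\varphi'(q)\big)\Psi'(q)\,dq.$$
Here $\varphi'$ is the right derivative, and we used $\Psi'(0)=\Psi'(1)=0$. The last integrand is nonnegative, by (9) and the concavity of $\varphi$. ∎

**Lemma 6 (Overlap gap).** *W.h.p., all $u,u'\in\mathbb S$ with overlap $q\ge0$ satisfy*
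$$H(u)+H(u')\le\big(2E-cq^4(1-q)^4+o(1)\big)\sqrt d.$$

*Proof.* By concentration and the Lipschitz bound, it suffices to bound the expectation of $S_q=\max_{\langle u,u'\rangle=q}[H(u)+H(u')]$ for a fixed $q\in(0,1)$. Put
$$\chi(q)=q\xi'(q)-\xi(q),\qquad z(q)=m^2\xi'(q)/y,\qquad b(q)=y/m+m\xi'(q).$$
For pairs with overlap $q$ and for $i\in\mathbb N$, define two processes, using independent standard Gaussians:
$$\mathcal U=H(u)+H(u')+2\sqrt{\chi(q)}\,\zeta+\sqrt{2\chi(1)-2\chi(q)}\,\zeta_i,$$
$$\mathcal V=\sqrt{\xi'(q)}\,\langle Z,u+u'\rangle+\sqrt{\xi'(1)-\xi'(q)}\,\big(\langle Z_i,u\rangle+\langle Z_i',u'\rangle\big).$$
Their variances agree. The tangent inequalities $\xi(x)+\chi(t)\ge\xi'(t)x$, for $t\in\{q,1\}$, show that the covariances of $\mathcal U$ dominate those of $\mathcal V$.

Let $(x_i)$ be an independent Poisson process with intensity $\lambda e^{-\lambda x}dx$. By Slepian's inequality, applied given $(x_i)$, the variable $\sup(\mathcal U+x_i)$ is stochastically smaller than $\sup(\mathcal V+x_i)$. Recall that, for i.i.d. marks $T_i$, the variable $\max_i(x_i+T_i)$ has the law of $\max_ix_i+\lambda^{-1}\log\mathbb Ee^{\lambda T_1}$.

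Bound the maximum of $\mathcal V$ over $(u,u')$ by the sum of the norms of its two coefficient vectors. Apply (7) with $b=b(1)$, and then the Poisson identity given $Z$. We find that
$$S_q+2\sqrt{\chi(q)}\,\zeta+\lambda\big(\chi(1)-\chi(q)\big)+\max_ix_i$$
is stochastically smaller than
$$\sqrt d\Big[b(1)+\frac1m\log\frac{b(1)}{b(q)}\Big]+\frac{\xi'(q)|Z|^2}{b(q)\sqrt d}+\max_ix_i,$$
with independent summands on each side.

Fix $\tau_0\in(1,2)$ with $\tau_0y<1$, and take exponential moments of order $\tau\lambda/2$, for $\tau\in[1,\tau_0]$. The moment of $\max_ix_i$ is finite and cancels. Since $z/(1+z)\le y$, Jensen's inequality gives $\mathbb ES_q\le\mathcal P_q(\tau)\sqrt d$, where
$$\mathcal P_q(\tau)=b(1)+\frac1m\log\frac{b(1)}{b(q)}-\frac1{\tau m}\log\Big(1-\frac{\tau z(q)}{1+z(q)}\Big)-m\chi(1)-m(\tau-1)\chi(q).$$

By (2), $\mathcal P_q(1)=2E$. Moreover, $m\mathcal P_q'(1)=J(q)$, where
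$$J=z-\log(1+z)-m^2\chi,\qquad J(0)=J(1)=0,\qquad J'=\frac{z'\xi'\varrho}{y(1+z)}.$$
By (9), $J'$ is first negative and then positive, with simple zeros at $0$ and $1$. Thus $J(q)\le-cq^2(1-q)^2$. The second derivative of $\mathcal P_q$ is bounded on $[1,\tau_0]$, uniformly in $q$. Taking $\tau-1$ to be a small multiple of $q^2(1-q)^2$ proves the lemma. ∎

**Lemma 7.** *Fix $p\ge2$ and $\eta>0$. Let $u_1,u_2$ be two draws of Step 3 of Algorithm 1, where $\tilde g_j=g_j+Z_j/d$ with independent standard Gaussians $Z_j$. There is $c'=c'(R,p,\eta)>0$ such that, for large $d$ and with probability at least $1-e^{-c'd}$,*
$$H(u_1)\ge(E-C\varepsilon_p)\sqrt d\qquad\text{and}\qquad|\langle u_1,u_2\rangle|\le\eta.$$

*Proof.* Let $H_\le$ be the part of $H$ of degree at most $p$, and let $T_a$ be the fresh part of degree above $p$. Each $H^a=H_\le+T_a$ has the law of $H$. By (4) applied to the $Z_j$, we have $H^a(u_a)\ge\max H^a-1$ outside an exponentially unlikely event. In that case,
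$$H_\le(u_1)\ge2\max H^1-2-\max(H_\le+2T_1).$$

We have $1-\xi(q)\ge\gamma_3^2(1-q^3)\ge c(1-q)$ and $\sum_{j>p}j\gamma_j^2\le C\varepsilon_p$. The increment variances of $H_\le+2T_1$ are therefore at most $1+C\varepsilon_p$ times those of $H$. By the Sudakov–Fernique inequality, its expected maximum is at most $(E+C\varepsilon_p)\sqrt d$. Given $u_1$, the difference $H(u_1)-H_\le(u_1)$ is a centered Gaussian of variance at most $1$. The first claim now follows from Lemma 5(ii) and concentration.

For the second, fix an even $j>p$. Apply Lemma 5(i) to $H^2$, with $G=g_j^{(2)}$, $e=u_1^{\otimes j}$ and $h=\lambda\gamma_j\eta^j/2$. Markov's inequality gives
$$\mathbb P\Big(|\langle u_1,u_2\rangle|>\eta,\ H^2(u_2)\ge(E-x)\sqrt d\Big)\le\exp\Big(\frac{mxd}2-\frac{m^2\gamma_j^2\eta^{2j}d}8\Big).$$
Choose $x>0$ small enough to make the exponent negative. The event $H^2(u_2)<(E-x)\sqrt d$ is also exponentially unlikely, by concentration. ∎

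### A.6 Additional Lemmas: the Likelihood

Write $\mu_a=r_au_a$ with $u_a\in\mathbb S$, and set
$$v=\sqrt n\sum_a\pi_a\mu_a,\qquad t_a=\sqrt n\,\pi_a\big(e^{r_a^2}-1-r_a^2\big)^{1/2},\qquad\sigma_r=\sum_{j\ge2}\gamma_j(r)h_j.$$
The generating function of the Hermite polynomials gives
$$\sqrt n\,f_\theta(x)=\langle v,x\rangle+\sum_at_a\sigma_{r_a}(\langle u_a,x\rangle).\tag{10}$$
Let $s^2=n\int f_\theta^2\phi$. Since $e^x-1-x\ge0$,
$$s^2=|v|^2+n\sum_{a,b}\pi_a\pi_b\big(e^{\langle\mu_a,\mu_b\rangle}-1-\langle\mu_a,\mu_b\rangle\big)\ge|v|^2+\sum_at_a^2.\tag{11}$$
Finally, define
$$\Lambda(\theta)=\langle v,g_1\rangle+\sum_at_aH_{r_a}(u_a)-\frac{s^2}2.$$

**Lemma 8.** *Fix $P\ge2$ and use the coupling of A.1. For a sufficiently large $K=K(k,R)$, the following holds w.h.p. Every $\theta$ with $L(\theta)\ge0$ has $s\le K\sqrt d$, and every $\theta$ with $s\le K\sqrt d$ satisfies $|L(\theta)-\Lambda(\theta)|\le C\sqrt{\varepsilon_P}\,d$.*

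*Proof.* We use throughout that $\max_i|X_i|\le2\sqrt d$ w.h.p.

*(i) Localization.* By (10) and (11), $\|f_\theta\|_3\le C\|f_\theta\|_2$ under $\phi$. The Cauchy–Schwarz inequality then gives $\|f_\theta\|_1\ge c\|f_\theta\|_2$, and Pinsker's inequality gives $\mathbb EL(\theta)\le-cs^2$.

The function $\log(1+f_\theta(x))$ is $R$-Lipschitz in $x$ and $Ce^{C|x|}$-Lipschitz in $\theta$. Apply Gaussian concentration on an $e^{-d}$-net of $\tilde\Theta$, which has at most $e^{Cd^2}$ points. This gives $\sup|L-\mathbb EL|\le Cd\sqrt n$ w.h.p. Hence $L\ge0$ implies $s\le n^{1/3}$, and from now on we consider only parameters with $s\le n^{1/3}$.

*(ii) Clipping.* The tail bound for the norm of a Gaussian matrix and a union bound give, w.h.p.,
$$\sum_{i\in I}\langle u,X_i\rangle^2\le C_0(d+|I|\log n)\quad\text{for all }u\in\mathbb S,\ I\subset\{1,\dots,n\},\tag{12}$$
with an absolute $C_0\ge4$. Let $\tau^2=2C_0\log n$. By (12), each $u$ has at most $d/\log n$ indices with $|\langle u,X_i\rangle|>\tau$.

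Define $\bar f_\theta$ from (10) by clipping to $[-\tau,\tau]$ the projections of $x$ on $v/|v|,u_1,\dots,u_k$. On this interval, $\sigma_r$ and its first derivatives, including the derivative in $r$, are bounded by $n^{o(1)}$. Thus $\sup|\bar f_\theta|=o(1)$.

The functions $f_\theta$ and $\bar f_\theta$ differ at no more than $(k+1)d/\log n$ observations. Also, $|\log(1+f_\theta(x))|\le R\max_a|\langle u_a,x\rangle|+R^2/2$. By (12) and the Cauchy–Schwarz inequality, these observations contribute $O(d/\sqrt{\log n})$ to $L$. Therefore, uniformly in $\theta$,
$$L(\theta)=\sum_i\bar f_\theta(X_i)-\Big(\frac12+o(1)\Big)\sum_i\bar f_\theta(X_i)^2+o(d).$$

*(iii) The quadratic term.* Consider a product of two of the clipped functions in (10), without their coefficients. It is bounded by $n^{o(1)}$, and it is $n^{o(1)}|x|$-Lipschitz in its $O(d)$ parameters, up to an additive $n^{o(1)}$. Hoeffding's inequality on a $1/n$-net shows that its empirical mean is uniformly within $o(1)$ of its expectation. Removing the clipping changes this expectation by $o(1)$. All coefficients in (10) are at most $s$, so $\sum_i\bar f_\theta(X_i)^2=(1+o(1))s^2$.

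*(iv) The linear term.* For $j\le P$, clipping changes $n^{-1/2}\sum_ih_j(\langle u,X_i\rangle)$ by $O(n^{-1/2}d^{1+P/2})$. By (5), the clipped sum is thus $\langle g_j,u^{\otimes j}\rangle+o(1)$.

Let $e_r$ be the function $\sum_{j>P}\gamma_j(r)h_j$ with its argument clipped. It is bounded by $n^{o(1)}$, and its Gaussian mean is $O(n^{-2+o(1)})$. By (3), $\|e_r'\|_2\le C\sqrt{\varepsilon_P}$. Its Hermite expansion then shows that $e_r(\langle u,X\rangle)$ has variance at most $C\varepsilon_P$, and that its increments have variance at most $C\varepsilon_P|u-u'|^2$.

Chain along $2^{-\ell}$-nets of $\mathbb S$, for $0\le\ell\le\log_2n$. By Bernstein's inequality, with failure probability $O(e^{-d})$, every link at level $\ell$ contributes at most
$$C\sqrt{\varepsilon_P}\,2^{-\ell}\sqrt{d(\ell+1)}+n^{-1/2+o(1)}d(\ell+1)$$
to $n^{-1/2}\sum_ie_r(\langle u,X_i\rangle)$. Take a union bound over $n$ equally spaced values of $r$. The Lipschitz bounds control the remaining discretization error, so this sum is uniformly at most $C\sqrt{\varepsilon_Pd}$ in absolute value. By (3) and (4), the same bound holds for the part of $H_r$ of degree above $P$.

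Together, these steps give $|L-\Lambda|\le C\sqrt{\varepsilon_Pd}\,s+o(d+s^2)$. Since $\Lambda\le Cs\sqrt d-s^2/2$ and $\varepsilon_P\le C$, both claims follow. ∎

**Lemma 9.** *Fix $P\ge2$ and use the coupling of A.1. The following hold w.h.p.*

*(i) For all $u_1,\dots,u_{k-1}\in\mathbb S$ with pairwise overlaps in $[-\eta,\eta]$, and all $v$ with $|v-g_1|\le1$, we have $\theta[v,u]\in\tilde\Theta$ and*
$$L(\theta[v,u])\ge L^*-E\sqrt d\sum_{a<k}\big(E\sqrt d-H(u_a)\big)-C\big(\sqrt{\varepsilon_P}+\eta\big)d.$$

*(ii) $|\max L-L^*|\le C\sqrt{\varepsilon_P}\,d$.*

*(iii) Let $\sqrt{\varepsilon_P}\le\varepsilon\le c$. If $L(\theta)\ge L^*-\varepsilon d$, then one mean of $\theta$ has norm at most $n^{-1/8}$. The other means satisfy $r_a>R/2$ and $H(u_a)\ge(E-C\varepsilon)\sqrt d$.*

*Proof.* For $\theta[v,u]$ we have $t_a=E\sqrt d$ when $a<k$. The last component has $|\mu_k|=O(\sqrt{d/n})$ and $t_k=O(d/\sqrt n)$. Also, $|g_1|^2=d+o(d)$ and $\xi(q)\le|q|$. Substituting into $\Lambda$ and applying Lemma 8 proves (i). The lower bound in (ii) follows from (i) and Lemma 7, with $p=P$ and $\eta=\varepsilon_P$.

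Now let $L(\theta)\ge0$, so that $s\le K\sqrt d$. By (11), $\pi_ar_a^2\le C\sqrt{d/n}$ for every $a$. Hence $I=\{a:r_a\le n^{-1/8}\}$ contains the heaviest component. Moreover, $x=\sum_{a\in I}\pi_a\mu_a$ satisfies
$$|x|\le\frac{|v|}{\sqrt n}+\sum_{a\notin I}\pi_ar_a\le C\sqrt d\,n^{-3/8}.$$
The matrix
$$Q=\sqrt{n/2}\,\Big(\sum_{a\in I}\pi_a\mu_a\mu_a^\top-\frac{xx^\top}{\sum_{a\in I}\pi_a}\Big)$$
is a multiple of the covariance matrix of a distribution on $|I|$ points. It is thus positive semidefinite, with rank at most $|I|-1$. It is also within $O(dn^{-1/4})$ of $\sum_{a\in I}t_au_au_a^\top$.

The terms of $\Lambda$ that involve only the $t_a$ with $a\in I$ therefore sum to $\langle g_2,Q\rangle-|Q|^2/2+o(1)$. Note that $H_0(u)=\langle g_2,u^{\otimes2}\rangle$. Diagonalize $Q$, discard the remaining cross terms in (11), which are nonnegative, and complete the squares. We obtain
$$2\Lambda(\theta)\le|g_1|^2+(|I|-1)(\max H_0)_+^2+\sum_{a\notin I}H_{r_a}(u_a)_+^2+o(1).$$

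Apart from $|g_1|^2$, this is a sum of $k-1$ squares. By Lemma 5(iii), each is at most $(E^2+o(1))d$. With Lemma 8, this proves the upper bound in (ii).

Under the hypothesis of (iii), each of the $k-1$ squares must be at least $(E^2-C\varepsilon)d$. For small $\varepsilon$, Lemma 5(iii) forces $|I|=1$, and $R-r_a\le C\varepsilon$ for $a\notin I$. The Lipschitz bound in $r$ then gives $H(u_a)\ge(E-C\varepsilon)\sqrt d$. ∎

### A.7 Additional Lemmas: Algorithms with a Budget

In this subsection, $p$ and $\delta\in(0,1)$ are fixed. We let $W\subset\mathbb S$ be a deterministic finite set whose distinct points have overlap at most $\eta=\delta/(128p)$. All $o(\cdot)$ terms are uniform in $W$ and in the operator or algorithm considered.

**Lemma 10.** *Fix $0<\alpha'<p$. Let $V$ be a positive semidefinite operator on symmetric $p$-tensors, with $V\preceq2I$ and $\operatorname{tr}V\le d^{\alpha'}$. Then the set*
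$$S=\{w\in W:\langle w^{\otimes p},Vw^{\otimes p}\rangle>\delta\}$$
*has at most $e^{o(d)}$ elements.*

*Proof.* Put $x=\delta/(16p)$. Say that a subspace $F\subset\mathbb R^d$, with orthogonal projection $\Pi_F$, *captures* $w$ if $|\Pi_Fw|^2>x$.

Take a $1$-net of the unit sphere of $F$ with at most $3^{\dim F}$ points. Every captured point has overlap at least $\sqrt x/2$ with a point of the net. If $J$ points of $W$ share the same net point, the norm of their sum gives $J^2x/4\le J+J^2\eta$, so $J\le8/x$. Thus $F$ captures at most $(8/x)3^{\dim F}$ points.

For $w\in S$ not captured by $F$, let $\tilde w$ be its normalized projection on $F^\perp$. Then $|w^{\otimes p}-\tilde w^{\otimes p}|^2\le2px=\delta/8$. Since $V\preceq2I$, it follows that $\langle\tilde w^{\otimes p},V\tilde w^{\otimes p}\rangle\ge\delta/4$.

Fix $\alpha''\in(\alpha',p)$ and set $\rho=d^{-\alpha''/(2p)}$. Choose a maximal family $\tilde w_1,\dots,\tilde w_J$ of these projections with pairwise overlaps in $[-\rho,\rho]$. The Cauchy–Schwarz inequality for the Frobenius inner product gives
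$$\Big(\frac{\delta J}4\Big)^2\le\|V\|_F^2\sum_{i,j}\langle\tilde w_i,\tilde w_j\rangle^{2p}\le2d^{\alpha'}\big(J+J^2d^{-\alpha''}\big).$$
Hence $J\le d^p$ for large $d$.

Build a tree with root $\{0\}$, in which the children of $F$ are the subspaces $F\oplus\mathbb R\tilde w_i$. By maximality of the family, every $w\in S$ not captured by $F$ has a child that increases $|\Pi_Fw|^2$ by at least $\rho^2/2$. So every $w\in S$ is captured at depth at most $\ell=\lceil2/\rho^2\rceil$. Therefore
$$|S|\le\frac8x(\ell+1)(3d^p)^\ell=\exp\big(O(d^{\alpha''/p}\log d)\big)=e^{o(d)}.\qquad∎$$

**Lemma 11.** *Fix $0<\alpha<p$, and let $N\ge d^{4p}$ with $\log N=d^{o(1)}$. Let $G^1,\dots,G^N$ be independent standard Gaussian symmetric $p$-tensors, and put $g=N^{-1/2}\sum_iG^i$. Suppose that a deterministic algorithm asks at most $B\le d^\alpha$ adaptive yes/no questions about each $G^i$ and returns $\hat w\in W$. On an enlarged probability space, there are variables $(A_w)_{w\in W}$ such that*
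$$\mathbb Ee^{sA_w}\le e^{\delta s^2}\quad(|s|\le d),\qquad\langle g,\hat w^{\otimes p}\rangle\le A_{\hat w}+o(\sqrt d)\quad\text{w.h.p.}$$

*Proof.* We may assume that, on every sequence of answers, the algorithm asks exactly $B$ questions about each tensor. Let $T=NB$. Flip each answer independently with probability $T^{-2}$. This changes the run with probability at most $1/T$. Let $\mathcal F_t$ be generated by the first $t$ answers.

*(i) The posterior.* The likelihood of the answers factorizes over the tensors, and each factor lies in $[T^{-2B},1]$. Given $\mathcal F_t$, the $G^i$ are thus independent, and each has relative entropy at most $b^2/2$ with respect to its prior, where
$$b^2=4B\log T\le d^{\alpha+o(1)}.$$
The entropy inequality then gives
$$|\mathbb E[G^i\mid\mathcal F_t]|\le b,\qquad\mathbb E[|G^i|^2\mid\mathcal F_t]\le2b^2+2d^p.$$

Define
$$\bar g_t=\mathbb E[g\mid\mathcal F_t],\qquad\Gamma_t=\operatorname{Cov}(g\mid\mathcal F_t),\qquad V_t=\sum_{l\le t}\operatorname{Cov}(\bar g_l\mid\mathcal F_{l-1}).$$
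Each answer changes the posterior of only one tensor, so $|\bar g_t-\bar g_{t-1}|\le2b/\sqrt N\le1/d$. Summing the martingale increments tensor by tensor gives
$$\mathbb E\operatorname{tr}V_T=\frac1N\sum_i\mathbb E\big|\mathbb E[G^i\mid\mathcal F_T]\big|^2\le b^2.$$

By the law of total covariance, $V_t+\Gamma_t$ is a martingale started at $I$. Its increments have Frobenius norm $O(d^p/N)$. Hence
$$\mathbb E\|V_T+\Gamma_T-I\|_F^2=O(d^{3p}/N)=o(1).$$
Fix $\alpha'\in(\alpha,p)$. We conclude that w.h.p.
$$V_T\preceq2I,\qquad\operatorname{tr}V_T\le d^{\alpha'},\qquad\Gamma_T\preceq2I.\tag{13}$$

*(ii) Stopping.* Let $T'$ be the last $t\le T$ at which $V_t$ satisfies the first two bounds of (13). Let $T_w$ be the last $t\le T'$ with $\langle w^{\otimes p},V_tw^{\otimes p}\rangle\le\delta$. Both are stopping times, because $V_t$ is predictable and increasing. Set
$$A_w=\langle\bar g_{T_w},w^{\otimes p}\rangle,\qquad D_w=\langle\bar g_{T'}-\bar g_{T_w},w^{\otimes p}\rangle.$$
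A centered variable $X$ with $|sX|\le1$ satisfies $\mathbb Ee^{sX}\le e^{s^2\mathbb EX^2}$. The associated supermartingale gives, for $|s|\le d$,
$$\mathbb Ee^{sA_w}\le e^{\delta s^2},\qquad\mathbb E[e^{sD_w}\mid\mathcal F_{T_w}]\le e^{2s^2}.$$

*(iii) The remainder.* We have $D_w=0$ unless $T_w<T'$, and this event belongs to $\mathcal F_{T_w}$. By Lemma 10 applied to $V_{T'}$, it occurs for at most $e^{o(d)}$ points $w$ on every run. Therefore
$$\mathbb E\sum_w\mathbf 1\{T_w<T'\}\,e^{sD_w}\le e^{o(d)+2s^2},$$
and Chernoff's bound gives $\max_wD_w\le o(\sqrt d)$ w.h.p.

Finally, $\hat w$ is $\mathcal F_T$-measurable. On the event (13), we have $T'=T$, and $\langle g-\bar g_T,\hat w^{\otimes p}\rangle$ is conditionally centered with variance at most $2$. It is thus $o(\sqrt d)$ w.h.p. The identity
$$\langle g,\hat w^{\otimes p}\rangle=A_{\hat w}+D_{\hat w}+\langle g-\bar g_T,\hat w^{\otimes p}\rangle$$
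completes the proof. ∎
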